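# A Complexity Dichotomy for Causal Influences in Binary Enhanced Qualitative Probabilistic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Enhanced qualitative probabilistic networks attach strengths to influence signs, so that trade-offs can be resolved without numerical tables. Kwisthout and Tel asked which enhancements permit polynomial-time inference. We answer this question for exact causal inference on binary variables. Arcs are labelled from a fixed finite vocabulary of rational influence intervals, and one asks whether, without further evidence, a root has a non-negative influence on a target in every probabilistic network that respects the labels. Four explicit kinds of vocabulary give a polynomial-time problem. Every other vocabulary gives a problem that is NP-hard under Turing reductions. For vocabularies that include the standard signs, the border is unconditional: the problem is in P if every interval contains $0$ or equals $[1,1]$ or $[-1,-1]$, and it is coNEXP-complete otherwise. This last result covers strong and weak signs with any rational cut-off in $(0,1)$. It holds even when the underlying undirected graph has bounded treewidth, provided that in-degrees are unrestricted.

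## 1 Introduction

The numbers in a probabilistic network are usually harder to obtain than its graph. Qualitative probabilistic networks (QPNs) [18] record only the sign of each influence, and these signs can be propagated in polynomial time [7]. The price is that a positive and a negative path to the same node yield no conclusion. To settle such trade-offs, Renooij and Van der Gaag introduced strong and weak signs [14], and later influence intervals [15].

Kwisthout and Tel [10] placed these proposals in a common interval model. They proved it NP-hard to decide whether some evaluation order of the non-associative interval operators gives an informative result. They left the case of strong and weak signs open, and suggested that better operators or bounded treewidth might restore tractability. They also asked for the exact border between tractable and intractable enhancements.

A lower bound for one set of operators does not exclude better operators. We therefore study the question that every set of operators tries to answer: does a sign hold in *all* probabilistic networks compatible with the labels? The closest earlier results on this question allow numerical tables in the input. Liu and Wellman [11] proved trade-off resolution NP-hard in fully quantified networks. De Campos and Cozman proved $\mathrm{NP}^{\mathrm{PP}}$-completeness for networks that mix tables and signs [5], and coNP-completeness for binary polytrees of that kind with several observations [6]. The membership proof in [5] guesses all tables, and so presupposes tables of polynomial size. These results do not say which strength labels cause hardness.

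In this paper we classify all finite sets of rational interval labels, in the manner of Schaefer's classification of Boolean constraint languages [16]. The classification concerns binary variables and the influence of a root, without other evidence or synergies. For extensions of the standard signs, a single label that guarantees a minimum strength strictly between $0$ and $1$ raises the complexity from polynomial time to coNEXP-complete. This is possible because a node with many parents has an exponentially large unspecified table. Bridoux et al. [3,4] exploit the same phenomenon for fixed points of Boolean networks with a given interaction graph.

We recall QPNs in Section 2 and state the classification in Section 3. In Section 4 we treat the tractable vocabularies and prove coNEXP-completeness. Section 5 contains the hardness proofs for the remaining vocabularies, and Section 6 concludes.

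## 2 Qualitative Probabilistic Networks

All variables take the values $0$ and $1$. A probabilistic network on a directed acyclic graph gives each node $V$ a *table* $f_V$, the probability of $V=1$ as a function of its parents. For an arc $(U,V)$ and values $x$ of the other parents, we call $f_V(1,x)-f_V(0,x)$ a *slope* of the arc.

An *interval network* labels each arc with a closed subinterval of $[-1,1]$. A *model* is a choice of tables in which every slope lies in the label of its arc. Priors of roots are unrestricted. The standard signs $+,-,0,?$ are the labels $[0,1]$, $[-1,0]$, $[0,0]$, $[-1,1]$.

Fix a root $A$, and let $\Pr_a$ be the distribution obtained by setting $A=a$. The influence of $A$ on $V$ in a model is

$$\delta(V)=\Pr\nolimits_1(V=1)-\Pr\nolimits_0(V=1).$$

An intervention on a non-root reduces to this case by deleting its incoming arcs. We use three elementary tools.

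*Mass.* The mass of an interval is its distance to $0$. Suppose that the label of $(U,V)$ has mass $c>0$. Write $U^*=U$ if the label is positive, and $U^*=1-U$ if it is negative. Since $0\le f_V\le1$,

$$cU^*\le f_V\le cU^*+1-c. \tag{1}$$

In particular, all slopes of the other arcs into $V$ have absolute value at most $1-c$.

A network has a model if and only if the masses at each node sum to at most $1$. For necessity, switch the parents of positive mass one at a time in the direction that raises $f_V$. For sufficiency, an affine table with prescribed slopes exists whenever their absolute values sum to at most $1$.

*Independent parents.* If the parents of $V$ are independent with probabilities $p=(p_U)$, then $\Pr(V=1)=\tilde f_V(p)$, where $\tilde f_V$ is the multilinear extension of the table. Changing one coordinate at a time gives

$$\tilde f_V(p)-\tilde f_V(p')=\sum_U s_U\,(p_U-p'_U), \tag{2}$$

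where each $s_U$ is an average of slopes of $(U,V)$.

*Coupling.* Draw independent uniform numbers $\rho_V\in[0,1)$. For $a=0,1$, put $A^a=a$, and put $V^a=1$ exactly when $\rho_V$ is less than $f_V$ evaluated at the parent values $U^a$. The variables $V^a$, which form *world* $a$, have distribution $\Pr_a$. We write $d_V=V^1-V^0$, so that $\mathbb E\,d_V=\delta(V)$. We say that $V$ *disagrees* if $d_V\neq0$. A node other than $A$ can disagree only if one of its parents does.

**Example 1.** Let a treatment $A$ have an arc labelled $[\alpha,1]$ to recovery $B$ and an arc labelled $[0,\alpha]$ to a side effect $S$. Let $(S,B)$ have label $[-\alpha,0]$. The two paths have opposite signs. Nevertheless, (2) gives $\delta(B)\ge\alpha-\alpha^2\ge0$ in every model.

## 3 Enhanced QPNs

### 3.1 Vocabularies

We identify an enhancement with the labels that it offers to the expert.

**Definition 2.** A *vocabulary* $\Gamma$ is a finite set of closed subintervals of $[-1,1]$ with rational endpoints. An interval is

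- *trivial* if it is $[0,0]$, $[1,1]$ or $[-1,-1]$;
- *definite* if its mass lies strictly between $0$ and $1$;
- *optional* if it contains $0$ and some other number.

An optional interval is *one-sided* if $0$ is one of its endpoints.

Every interval is of exactly one of the three kinds. The strong and weak signs of [14], with cut-off $\alpha\in(0,1)$, are the definite intervals $\pm[\alpha,1]$ and the one-sided intervals $\pm[0,\alpha]$. The scheme $R_{1/4}$ of [10] uses all intervals whose endpoints are multiples of $\frac14$. Throughout, $q$ is a common denominator of the endpoints in $\Gamma$. Constants may depend on $\Gamma$ unless they are called absolute.

### 3.2 Problem definition

For each fixed vocabulary we consider the following problem.

**Sign($\Gamma$)**

**Instance:** An interval network with labels in $\Gamma$ that has a model, a root $A$, and a node $B\ne A$.

**Question:** Is $\delta(B)\ge0$ in every model?

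Our main result is the following classification.

**Theorem 3.** *Let $\Gamma$ be a vocabulary. Then* Sign($\Gamma$) *is in P if one of the following holds:*

- **(T1)** *no interval of $\Gamma$ contains a negative number;*
- **(T2)** *no interval of $\Gamma$ is definite;*
- **(T3)** *every non-trivial interval of $\Gamma$ has mass greater than $\frac12$;*
- **(T4)** *every interval of $\Gamma$ is a single point.*

*Suppose that none of these holds.*

- **(H1)** *If $\Gamma$ has a one-sided interval, the problem is coNEXP-complete, even when the treewidth of the underlying undirected graph is bounded by an absolute constant.*
- **(H2)** *If $\Gamma$ has an optional interval but no one-sided one, the problem is #P-hard under polynomial-time Turing reductions.*
- **(H3)** *If $\Gamma$ has no optional interval, the problem is in $\mathrm{coNP}^{\mathrm{PP}}$ and is coNP-hard, even for in-degree two.*

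The theorem follows from Propositions 4 and 10 and Theorems 9, 12 and 13.

## 4 Complexity of the problems

### 4.1 The tractable vocabularies

We first *prune* the network. Delete all arcs labelled $[0,0]$. At each node with an incoming arc labelled $[1,1]$ or $[-1,-1]$, delete the other incoming arcs. By (1) their slopes are zero in every model, so pruning does not change the possible distributions.

Call a directed path from $A$ to $B$ *negative* if one can pick a number from each of its labels so that the product is negative. A search over pairs (node, sign) detects such a path in polynomial time.

**Proposition 4.** *Under (T1), (T2) or (T3), the answer to* Sign($\Gamma$) *is yes exactly when the pruned network has no negative path. Under (T4), $\delta(B)$ is the same in all models and is computable in polynomial time.*

**Proof.** Suppose that there is no negative path. We use the usual soundness argument for signs [18]. Let $\mathcal R$ be the set of nodes on directed paths from $A$ to $B$. If it is empty, then $\delta(B)=0$. Otherwise, no label inside $\mathcal R$ contains numbers of both signs, and all paths from $A$ to a given $V\in\mathcal R$ have the same sign. Complement the nodes for which this sign is negative. This leaves $A$ and $B$ unchanged and makes all slopes inside $\mathcal R$ non-negative. Parents outside $\mathcal R$ are not descendants of $A$, so they never disagree. By induction, $d_V\ge0$ on $\mathcal R$, and hence $\delta(B)\ge0$.

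Now suppose that there is a negative path, which excludes (T1). Give each node after $A$ on the path a table that depends only on its predecessor, with the chosen slope. Under (T3) the node has no other parent, and under (T2) its other incoming labels contain $0$. These tables therefore extend to a model. In it, $\delta(B)$ is the negative product of the chosen slopes.

Under (T4) every table is affine. Hence $\delta(V)=\sum_U s_{UV}\delta(U)$ for $V\ne A$, where $s_{UV}$ is the label of $(U,V)$. In a network of $n$ nodes these values are multiples of $q^{-n}$, so the recursion takes polynomial time. □

Thus, apart from pruning, the only tractable case in which opposing paths can be weighed against each other is that of exactly known linear effects.

### 4.2 Construction for our proofs

In cases (H1) and (H2), $\Gamma$ contains an optional interval $W$, a definite interval $D$, and an interval $N$ with a negative element. They need not be distinct. In case (H1) we take $W$ one-sided. Let $c$ be the mass of $D$, and put $\beta=1-c$.

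A *template* is an interval network with labels $+$, $?$ and $D$, in which each node has at most one incoming $D$-arc. A model of a template is *plain* if each node with a $D$-parent $U$ has a table $cU^*+\beta g$, where $g$ is a $[0,1]$-valued function of its other parents. For a node without a $D$-parent we write $g$ for the whole table.

We first show that templates can be simulated in $\Gamma$.

**Lemma 5.** *Let $Q$ be a template, with no $+$ arcs unless $W$ is one-sided. In time polynomial in $|Q|$ and $t$, one can replace arcs of $Q$ by parallel paths to obtain a network $Q'$ with labels in $\Gamma$ such that:*

*(a) every value of $\delta(B)$ in a model of $Q'$ also occurs in a model of $Q$;*

*(b) every value of $\delta(B)$ in a plain model of $Q$ is within $2^{-t}$ of its value in some model of $Q'$.*

**Proof.** Replace each $+$ or $?$ arc $(U,V)$ by $m$ *short* paths $U\to S\to V$ labelled $W,W$. For a $?$ arc, also add $m$ *long* paths $U\to S'\to S\to V$ labelled $N,W,W$. All inner nodes are new. The mass criterion shows that $Q'$ has a model.

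(a) Sum out the new nodes. The slopes of a $D$-arc become averages of numbers in $D$. By (2), the slopes of a $+$ arc become sums of products of two numbers in the one-sided interval $W$, and are therefore non-negative. A $?$ arc imposes no condition.

(b) Fix $h,\nu>0$ such that $-\nu\in N$ and $h$ or $-h$ lies in $W$. Write $\hat S=S$ if $h\in W$, and $\hat S=1-S$ otherwise. On short paths put $\Pr(\hat S=1\mid U)=hU$. On long paths put $\Pr(S'=1\mid U)=\nu(1-U)$ and $\Pr(\hat S=1\mid S')=hS'$.

For a replaced arc, let $y_U=\min(1,h\sum\hat S)$, summing over its short paths. Define $\bar y_U$ likewise from its long paths, if it has any. Whatever the value of $U$, we have $y_U=U$ and $\bar y_U=1-U$, except with probability $2^{-\Omega(m)}$.

Write the function $g$ of $V$ as $g(x,z)$, where $x$ lists the $+$ parents and $z$ the $?$ parents. For Boolean vectors define

$$G(x,z,\bar z)=\max\{g(x,w): w\le z,\ \mathbf 1-w\le\bar z\},$$

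with $\max\emptyset=0$. Then $G$ is non-decreasing in all arguments, and $G(x,z,\mathbf 1-z)=g(x,z)$. In the table of $V$, replace $g$ by $\tilde G(y,\bar y)$. Its slopes in each $\hat S$ lie in $[0,h]$, so the label $W$ is respected.

After the new nodes are summed out, each table entry differs from the original by at most the in-degree times $2^{-\Omega(m)}$. Hence $m=O(t+\log|Q|)$ suffices. □

A *damped link* from $U$ to $V$, of type $+$ or $?$, gives $V$ exactly two parents: $U$, through an arc of that type, and a private root, through a $D$-arc. We always sum out these private roots, also before coupling. By (1), the resulting slope lies in $[0,\beta]$ or $[-\beta,\beta]$, respectively. The table $f_V=\beta U$ is obtained in a plain model by making the private root deterministic.

Next we turn an optimisation problem into a question about one sign. Given rational *rewards* $r_V\ge0$ and *penalties* $p_V\ge0$ on the nodes other than $A$, define the *score* of a model by

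$$\Phi=\sum_V r_V\,\mathbb E|d_V|-\sum_V p_V\,\mathbb E\,d_V .$$

**Lemma 6.** *Given a template $Q_0$, rewards, penalties, and rationals $\theta$ and $\eta\in(0,1]$, all in binary, one can construct in polynomial time a template $Q$, a node $B$ and a rational $\zeta>0$ such that:*

*(a) if $\Phi\le\theta$ in every model of $Q_0$, then $\delta(B)\ge0$ in every model of $Q$;*

*(b) if $\Phi\ge\theta+\eta$ in some plain model of $Q_0$ in which all $d_V\ge0$, then $\delta(B)\le-\zeta$ in some plain model of $Q$.*

*The treewidth grows by at most an absolute constant. If all penalties are zero, no $+$ arcs are added.*

**Proof.** *Probes.* Fix an even $k$ with $\gamma=c^k\le\frac12$. A *reward probe* on $V$ is a new node $P$ with a single $?$ arc from $V$. A *penalty probe* on $V$ is a path of $k$ $D$-arcs from $V$ to a new node $P$, in which every new node also has a $?$ arc from $A$.

Let $\pi_P^a$ be the probability of $P=1$ given the values of $Q_0$ in world $a$. Then

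$$\pi_P^0-\pi_P^1\le b_P:=\begin{cases}|d_V|&\text{for a reward probe,}\\ 1-\gamma-\gamma d_V&\text{for a penalty probe,}\end{cases} \tag{3}$$

and $0\le b_P\le1$. The first case is immediate. In the second, (1) shows that each node of the path equals $U^*$, where $U$ is its predecessor, with conditional probability at least $c$. Since $k$ is even, $P=V$ with conditional probability at least $\gamma$. Thus $\gamma V^a\le\pi_P^a\le\gamma V^a+1-\gamma$, which gives (3).

When $d_V\ge0$, plain tables attain equality in (3). For a reward probe take $P=1-V$. For a penalty probe take $g=1-A$ at every node if $D$ is positive. If $D$ is negative, alternate between $g=A$ and $g=1-A$, ending with $1-A$. Either way, $\pi_P^a=\gamma V^a+(1-\gamma)(1-a)$.

*Weights.* Put $R=1+|\theta|+\sum_V(r_V+p_V/\gamma)$. For each $V\ne A$, take a reward probe of weight $r_V$ and a penalty probe of weight $p_V/\gamma$. Add a reward probe on $A$ of weight $R-\theta-\sum_Vp_V(1-\gamma)/\gamma$. The weights $w_P$ are non-negative, their sum is at most $2R$, and

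$$\sum_P w_P\,\mathbb E\,b_P=R+\Phi-\theta. \tag{4}$$

Let $M\ge2$ be the least even number with $\lambda:=c^M/\beta\le\eta/(8R)$, and put $\varepsilon=\lambda/R$. Approximate each $\varepsilon w_P<1$ from below by a sum of powers $\beta^\ell$ with $\ell\ge1$, keeping the total error at most $\varepsilon\eta/4$. The greedy expansion uses each power at most $1/\beta$ times, and needs only polynomially large exponents.

*The network.* For each power $\beta^\ell$ in these sums, add a fresh copy of the probe, followed by a chain of $\ell$ damped $+$ links. Join the ends of all chains to a new node $T$ by $+$ arcs. Finally, add a new path of $M$ $D$-arcs from $A$ to $B$, and a $+$ arc $(T,B)$.

After deletion of $A$, $T$ and $B$, the new part consists of trees, each attached to at most one old node. This proves the claim on treewidth.

*Proof of (a).* Given the values of $Q_0$, the chains are independent. By (2), (3) and (4),

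$$-\delta(T)\le\sum_{\text{chains}}\beta^\ell\,\mathbb E\,b_P\le\varepsilon(R+\Phi-\theta)\le\lambda .$$

The two parents of $B$ are independent under $\Pr_a$, so (2) applies to $B$. The $D$-path contributes a product of $M$ numbers in $D$, which is at least $c^M$. The slopes of $(T,B)$ lie in $[0,\beta]$. Hence $\delta(B)\ge c^M-\beta\lambda=0$.

If there are no penalties, then $|\pi_P^0-\pi_P^1|\le b_P$ for every probe used. The same argument then works with $?$ in place of every new $+$, and gives $|\delta(T)|\le\lambda$.

*Proof of (b).* Use the probe tables that attain (3), the table $\beta U$ on every new link, and disjunction at $T$. Use $cU^*$ along the $D$-path, and $cU^*+\beta T$ at $B$. Then $\delta(B)=c^M+\beta\,\delta(T)$.

A union of independent events whose probabilities sum to $s$ has probability between $s-s^2/2$ and $s$. At $T$ we have $s\le2\lambda$, so $s^2/2\le\varepsilon\eta/4$. Allowing also for the approximation error,

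$$-\delta(T)\ge\varepsilon(R+\eta)-\varepsilon\eta/2=\lambda+\varepsilon\eta/2 .$$

We may therefore take $\zeta=\beta\varepsilon\eta/2$. □

Applying Lemma 5 with $2^{-t}<\zeta$ gives, in polynomial time, an instance of Sign($\Gamma$). Its answer is yes in case (a) and no in case (b).

### 4.3 coNEXP-hardness proof

A *partial circuit* has Boolean inputs, *boxes* that each read a non-empty set of inputs, AND and NOT gates of fan-in at most two, and one output. It is *realisable* if the boxes can be given Boolean functions so that the output is $1$ on all inputs. This is a form of the NEXP-complete satisfiability problem for dependency quantified formulas [12,9]. We need a version of bounded width.

**Lemma 7.** *Realisability is NEXP-hard for partial circuits that have a tree decomposition of absolutely bounded width in which each gate shares a bag with all its arguments.*

**Proof.** By [2, Theorem 6.1.2], a suitably normalised nondeterministic Turing machine yields a finite set of tiles, with horizontal and vertical compatibility relations, and a linear-time map from inputs to words of tiles of the same length. If the input is accepted, then every torus whose sides exceed the time and space used by at least two has a tiling whose bottom row starts with the word. If the input is not accepted, no torus has such a tiling. Apply this to a padded NEXP-complete language. For one fixed tile set it is then NEXP-hard to decide, given $w_0\cdots w_{n-1}$, whether the torus of side $2^n+n+1$ has a tiling with $w_j$ in cell $(j,0)$ for all $j<n$.

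Name the coordinates by strings of $n+1$ bits. First come the strings $0\,1^j0^{n-j}$ for $j=0,\dots,n$, and then the strings starting with $1$, in binary order. Validity of names, equality and cyclic succession are recognised by fixed finite automata that read the strings in parallel.

The inputs of the circuit name two cells. A constant number of boxes read the first name and output a tile code. A second group of boxes does the same for the second name. The circuit accepts if a name is invalid. Otherwise it checks that:

- both codes denote tiles;
- equal cells receive equal tiles;
- neighbouring cells receive compatible tiles;
- the first tile is $w_j$ if the first cell is $(j,0)$ with $j<n$.

The second check forces both groups to compute the same map on cells. The circuit is therefore realisable exactly when a tiling exists.

All checks take one pass over the bit positions, with constant memory. For the last check, $j$ is the position at which the run of ones ends, so the stage at that position can store the hard-wired tile $w_j$. The circuit is thus a sequence of stages of constant size, each reading four inputs and the previous stage, with the last also reading the boxes. As bags, take two consecutive stages, their inputs, and all boxes. □

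Let $C$ be such a circuit, with inputs $x_1,\dots,x_n$ and $s$ nodes in total. Form a set $\mathcal K$ of clauses, consisting of the usual clauses that define each gate, a unit clause for the output, and the clause $z\vee\neg z$ for every node $z$.

We build a template $Q_C$ by the standard dual-rail encoding. Each node $z$ gets two *rails* $Z$ and $\bar Z$, one for each literal. A literal will count as true when its rail disagrees.

- For an input $x_i$, there is a damped $+$ link from $A$ to $X_i$. The rail $\bar X_i$ has a $+$ arc from $A$ and a $?$ arc from $X_i$.
- Both rails of a box or gate have $+$ arcs from both rails of every node that it reads.
- Each clause has a node $K$, with $+$ arcs from the rails of its literals.

The treewidth of $Q_C$ is absolutely bounded. Indeed, replace each circuit node by its rails, put $A$ in every bag, and add a leaf bag for each clause node and private root.

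Give every rail penalty $1$. Give every $X_i$ and every clause node reward $\Lambda=(3s+1)q^n$. With $\theta_0=\Lambda(n\beta+|\mathcal K|)-s$, the score is $\Phi=\theta_0-\Lambda F_1-F_2$, where

$$F_1=\sum_i\big(\beta-\mathbb E|d_{X_i}|\big)+\sum_K\big(1-\mathbb E|d_K|\big),\qquad F_2=\sum_z\mathbb E\,(d_Z+d_{\bar Z}-1).$$

**Lemma 8.** *If $C$ is realisable, then $\Phi=\theta_0$ in some plain model of $Q_C$ with all $d_V\ge0$. Otherwise $\Phi\le\theta_0-q^{-n}$ in every model.*

**Proof.** Given a realisation, let $X_i$ have table $\beta A$, and put $\bar X_i=A\wedge\neg X_i$. For a box or gate $z$, write its function as a disjunction of minterms and replace literals by rails. This defines a monotone table for $Z$. The negated function defines $\bar Z$ in the same way. Let the clause nodes be disjunctions. In world $0$ all these nodes are $0$. In world $1$ the rails encode an accepting evaluation of $C$. Hence all $d_V\ge0$ and $F_1=F_2=0$.

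For the second claim, we first reduce to extreme tables. Condition on all $\rho_V$ other than those of the $X_i$. This makes the other tables Boolean, and they remain monotone in their $+$ parents. The pairs $(X_i^0,X_i^1)$ are independent. The distribution of each pair is affine in the table $(f_{X_i}(0),f_{X_i}(1))$, which lies in the quadrilateral with corners

$$(0,0),\quad(1,1),\quad(0,\beta),\quad(1-\beta,1).$$

It thus suffices to bound $\Phi$ when each $X_i$ has a corner table and all other tables are Boolean. Then $F_1$ and $F_2$ are multiples of $q^{-n}$. Every term of $F_1$ is non-negative, and $F_2\ge-3s$. If $F_1>0$, it follows that $\Phi\le\theta_0-1$.

Suppose that $F_1=0$. Then each $X_i$ uses one of the last two corners. The variables $\xi_i=d_{X_i}$ are independent bits of mean $\beta$, so every $\xi\in\{0,1\}^n$ has positive probability. According to its corner, $(X_i^0,X_i^1)$ equals $(0,\xi_i)$ or $(1-\xi_i,1)$. Moreover, every clause node disagrees for every $\xi$. Each clause therefore always has a disagreeing rail.

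We claim that $d_{\bar X_i}\ge0$. When $\xi_i=0$, the node $X_i$ has the same value $v$ in both worlds, and the clause $x_i\vee\neg x_i$ forces $\bar X_i$ to disagree. Its table $f(A,X_i)$ is monotone in $A$, so $f(0,v)=0$ and $f(1,v)=1$. At the corner $(0,\beta)$ we have $v=0$ and always $X_i^0=0$, so always $\bar X_i^0=0$. At the corner $(1-\beta,1)$ we have $v=1$ and always $X_i^1=1$, so always $\bar X_i^1=1$. This proves the claim.

By monotonicity, every rail now has $d\in\{0,1\}$. The clauses $z\vee\neg z$ give $d_Z+d_{\bar Z}\ge1$, so $F_2\ge0$.

If $F_2=0$, then $d_{\bar Z}=1-d_Z$ for all $z$ and $\xi$. Give each circuit node $z$ the value $d_Z$. The inputs receive $\xi$, and all clauses are satisfied. The value of a box depends only on the inputs that it reads, because $\xi_i$ determines $X_i$ and $\bar X_i$ in both worlds. This is a realisation of $C$. If none exists, then $F_2\ge q^{-n}$. □

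**Theorem 9.** *In case (H1),* Sign($\Gamma$) *is coNEXP-hard, even when the underlying undirected graph has absolutely bounded treewidth.*

**Proof.** Apply Lemma 6 to $Q_C$ with $\eta=q^{-n}$ and $\theta=\theta_0-\eta$, and then apply Lemma 5. By Lemma 8, the resulting instance has answer yes exactly when $C$ is not realisable. The construction takes polynomial time. Its treewidth stays bounded, since replacing edges by parallel paths leaves the treewidth at most the maximum of its old value and $2$. □

### 4.4 On membership of complexity classes

**Proposition 10.** Sign($\Gamma$) *is always in coNEXP. If $\Gamma$ has no optional interval, it is in $\mathrm{coNP}^{\mathrm{PP}}$.*

**Proof.** The permitted tables of a node form a polytope, defined by bounds on entries and on differences of two entries. Its constraint matrix is totally unimodular, so its vertices have entries that are multiples of $1/q$. Since $\delta(B)$ is affine in each table separately, its minimum is attained with all tables at vertices. A counterexample can thus be guessed and evaluated in exponential time.

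Without optional intervals, every arc left after pruning has mass at least $1/q$. The in-degree is then at most $q$, and the guess has polynomial size. For given tables on $n$ nodes, $q^n\delta(B)$ is a difference of two #P functions, so the test $\delta(B)<0$ is in PP. □

**Corollary 11.** *Let the vocabulary $\Gamma$ contain the standard signs. If it has no definite interval, then* Sign($\Gamma$) *is in P. Otherwise the problem is coNEXP-complete, and lies in neither NP nor coNP.*

**Proof.** The standard signs exclude (T1), (T3) and (T4), and supply a one-sided interval. So either (T2) or (H1) applies. In the latter case, membership of coNP would give $\mathrm{NEXP}\subseteq\mathrm{NP}$. Membership of NP would give $\mathrm{coNEXP}\subseteq\mathrm{NP}\subseteq\mathrm{EXP}$, hence $\mathrm{NEXP}=\mathrm{coNEXP}\subseteq\mathrm{NP}$. Both contradict the nondeterministic time hierarchy theorem [17]. □

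The hard case includes strong and weak signs with any rational cut-off in $(0,1)$, and the intervals of $R_{1/4}$. For these vocabularies, no sound calculus derives all valid causal signs by derivations of polynomial length that can be checked in polynomial time. This holds however its operators are defined and ordered, and it needs no complexity assumption.

## 5 Vocabulary variants

Without a one-sided interval, Lemma 5 does not provide the monotone nodes used above. The two remaining cases need different reductions.

### 5.1 Two-sided optional intervals

In case (H2), Lemmas 5 and 6 still apply to templates without $+$ arcs and scores without penalties. We use them to compute a percolation probability. The upper bound below is an instance of disagreement percolation [1].

**Theorem 12.** *In case (H2),* Sign($\Gamma$) *is #P-hard under polynomial-time Turing reductions.*

**Proof.** Counting the independent sets of a bipartite graph is #P-hard [13]. Given such a graph on $n$ vertices, select each vertex independently with probability $p$. Let $\psi(p)$ be the probability that both ends of some edge are selected. This is a polynomial of degree at most $n$, and the number of independent sets is $2^n(1-\psi(\frac12))$. By interpolation, it suffices to compute $\psi(\beta^j)$ for $j=1,\dots,n+1$.

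For each left vertex, take a chain of $j$ damped $?$ links starting at $A$. For each right vertex, take a node with $?$ arcs from the chain ends of its neighbours, followed by a chain of $j$ damped $?$ links. Join the ends of the right chains to a node $Z$ by $?$ arcs. Let the score be $\Phi=\mathbb E|d_Z|$.

Call a link into $V$ *open* if $\rho_V$ lies between the two entries of its table. Links are open independently, each with probability at most $\beta$. Disagreement can cross a link only if it is open. Hence $Z$ disagrees only if, for some edge, the chains of both ends are entirely open. This gives $\Phi\le\psi(\beta^j)$. Equality holds, with all $d_V\ge0$, in the plain model with tables $\beta U$ on the links and disjunctions elsewhere.

The number $\psi(\beta^j)$ is a multiple of $\eta=q^{-jn}$. For any multiple $\theta$ of $\eta$, Lemmas 6 and 5 therefore reduce the test $\psi(\beta^j)\le\theta$ to Sign($\Gamma$). Binary search finds $\psi(\beta^j)$ with polynomially many tests. □

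### 5.2 No optional intervals

In case (H3), $\Gamma$ contains a definite interval $E$ of mass $c_0\le\frac12$, because (T3) fails. It contains a definite interval $L$ that is not a point, because (T4) fails. It also contains an interval $N=[-\nu,-\nu']$ with $\nu\ge\nu'>0$, because (T1) fails. From these we build four components.

- A *negator* is an $N$-arc.
- A *selector* is an $L$-arc, preceded by a negator if $L$ is negative. Its overall slope ranges over an interval $[l,u]$ with $0<l<u\le1$.
- An *adder* is a node with two incoming $E$-arcs, each preceded by a negator if $E$ is negative.
- A *damper* is an adder whose second input is a private root.

We sum out the inner nodes of selectors and adders. Put $e_0=\min(\max_{x\in E}|x|,\,1-c_0)$. In this subsection, let $(c,e)=(c_0,e_0)$ if $E$ is positive, and $(c,e)=(c_0\nu',e_0\nu)$ otherwise. Then $0<c\le e<1$ and $c\le\frac12$. By (1), all slopes of an adder lie in $[c,e]$. Since $c_0+e_0\le1$, an adder admits affine tables with slope pairs $(c,c)$, $(c,e)$ and $(e,c)$.

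A *sum of depth $h$* is a complete binary tree of adders of depth $h$. It takes up to $2^{h-1}$ inputs, at most one at each bottom adder. The other places are filled with private roots.

Our network will have selectors from $A$ to nodes $X_1,\dots,X_n$. The rest is a tree of components directed towards $B$, which share no nodes other than $A$ and the $X_i$. The variables $\xi_i=d_{X_i}$ are bits with means $x_i\in[l,u]$. For a node $V$ of the tree, define the random variable

$$\sigma_V=\Pr(V=1\mid A=1,X=X^1)-\Pr(V=1\mid A=0,X=X^0).$$

Then $\mathbb E\,\sigma_V=\delta(V)$. Also $\sigma_A=1$ and $\sigma_{X_i}=\xi_i$, and $\sigma$ vanishes at private roots.

Given $A$ and $X$, the two inputs of an adder $V$ are independent. By (2),

$$\sigma_V=s\sigma_1+s'\sigma_2,\qquad s,s'\in[c,e], \tag{5}$$

where $s$ and $s'$ may depend on the outcome of the coupling. If the first input is $A$, we can take $s'$ to be the slope of the second input at $A=1$. In that case $s'$ depends only on the model.

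*Comparators.* A comparator is an adder with the following inputs. The first is a sum of depth $h$, whose own inputs satisfy $\sigma\ge y_i$ for given $y_i\ge0$. The second is a node $U\in\{A,X_1,\dots,X_n\}$, passed through $k$ dampers and a negator. By (5), the output satisfies

$$\sigma\ge c^{h+1}\Big(\sum_i y_i-H\sigma_U\Big),\qquad H=\nu e^{k+1}/c^{h+1}. \tag{6}$$

If the inputs attain their bounds, affine tables give equality. Take slopes $c$ in the sum, $(e,c)$ in the dampers, $-\nu$ in the negator, and $(c,e)$ in the last adder.

We *calibrate* a comparator for a target $\tau>0$, a step $g>0$ and an integer $m_0\ge1$ as follows. Choose the least $h$ with

$$2^{h-1}\ge m_0+\tau/(eg)\quad\text{and}\quad \nu e/c^{h+1}\ge\tau .$$

Choose the largest $k\ge0$ with $H\ge\tau$, so that $H<\tau/e$. Put $m_1=\lfloor(H-\tau)/g\rfloor$. The sum then has room for $m_0+m_1$ inputs, and

$$0\le H-\tau-m_1g<g. \tag{7}$$

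The size of the comparator is polynomial in $m_0$, $\tau$, $1/\tau$ and $1/g$.

**Theorem 13.** *In case (H3),* Sign($\Gamma$) *is coNP-hard, even for in-degree two.*

**Proof.** We reduce from Max Cut [8]. Let the graph have vertices $1,\dots,n$ and $m$ edges, and let the required cut size be $K$, with $1\le K\le m$. Write $K^*$ for the size of a maximum cut. Put $\omega=(eu-cl)(u-l)\in(0,1]$.

*Edges.* For each ordered pair $(i,j)$ of adjacent vertices, calibrate a comparator with $\tau=m_0=\lceil8m/\omega\rceil$ and $g=1$. Feed $X_i$ into its sum $m_0+m_1$ times, and take $U=X_j$. By (6), its output satisfies $\sigma\ge p\xi_i-p'\xi_j$, where $p=c^{h+1}(m_0+m_1)$ and $p'=c^{h+1}H$. By (7) and the choice of $h$,

$$0\le p'-p\le\frac{p'\omega}{8m},\qquad p'\le c^{h+1}2^{h-1}\le c .$$

Moreover, $1/p'$ is polynomially bounded, since $h=O(\log m)$.

Pass this output through a selector, and then into an adder $T_{ij}$ whose first input is $A$. By (5) and the remark after it,

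$$\sigma_{T_{ij}}\ge c+t_{ij}(p\xi_i-p'\xi_j)\ge0,$$

where $t_{ij}\in[cl,eu]$ depends only on the model. Affine tables attain the first inequality with either endpoint as the value of $t_{ij}$.

*The output.* Let $r$ be least with $c^r\le p'\omega/4$. Calibrate a last comparator, with output $B$, for

$$\tau=2mc-p'\omega(K-\tfrac12)\ge mc,\qquad g=c^r,\qquad m_0=2m .$$

From now on, $h$, $H$ and $m_1$ refer to this comparator. Take $U=A$. Feed into its sum all the $T_{ij}$, together with the ends of $m_1$ separate chains of $r$ dampers starting at $A$. Each chain end has $\sigma\ge g$, with equality for slopes $c$. Taking expectations in (6) gives

$$\delta(B)\ge c^{h+1}(S-\tau-g'),\qquad S=\sum_{(i,j)}\big(c+t_{ij}(px_i-p'x_j)\big), \tag{8}$$

where $g'=H-\tau-m_1g\in[0,g)$. For every choice of $x_i\in\{l,u\}$ and $t_{ij}\in\{cl,eu\}$, an affine model attains equality in (8).

*Correctness.* Replacing $p$ by $p'$ changes $S$ by at most $p'\omega/4$. After this replacement, an edge $\{i,j\}$ contributes

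$$2c+p'(t_{ij}-t_{ji})(x_i-x_j)\ge2c-p'(eu-cl)\,|x_i-x_j|,$$

with equality for suitable endpoint values of $t_{ij}$ and $t_{ji}$. The convex function $\sum_{\{i,j\}}|x_i-x_j|$ has maximum $(u-l)K^*$ on $[l,u]^n$, attained at a corner. The modified sum therefore has minimum $2mc-p'\omega K^*$, attained at endpoints.

If $K^*\ge K$, some choice of endpoints gives $S\le\tau-p'\omega/4$, so $\delta(B)<0$ in the corresponding model. If $K^*\le K-1$, then always $S\ge\tau+p'\omega/4\ge\tau+g$, so $\delta(B)\ge0$ in every model. The network has in-degree two and is constructed in polynomial time. □

This completes the proof of Theorem 3.

## 6 Conclusion

We have located the border of tractability for exact causal sign inference in binary interval networks, for every finite rational vocabulary. On the tractable side, either the signs of the paths in the pruned network decide the question, or all effects are exactly known and linear. Every other vocabulary is NP-hard under Turing reductions. For extensions of the standard signs, the problem is either in P or coNEXP-complete. In the latter case, every sound polynomial-time propagation method must miss some valid signs.

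Several questions remain open. We have not determined the exact complexity in cases (H2) and (H3). Our treewidth bound concerns the underlying undirected graph, and the reductions for (H1) and (H2) use unbounded in-degree. They therefore say nothing about bounded treewidth of the moral graph. The tractable cases need not remain tractable under additional evidence. Finally, our results concern what the labels entail. They do not settle the separate problem, raised in [10], of finding a best evaluation order for the particular operators of [14].
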